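# Exact Optimality in Hierarchical Gradient Coding Is Undecidable, with or without Privacy at the Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical gradient coding, workers with a fixed data assignment send messages to relays, and a server recovers the sum of the partial gradients from the relays that respond. The loads of the known schemes are simple functions of the replication factors. We show that no algorithm decides membership in the exact load region. We consider zero-error recovery over any fixed finite field, gradients of unbounded length, one straggling relay, and no other faults.

Suppose that there are three clusters and that every dataset is held by two workers in each. The optimal common worker load is then 1/4 of the gradient length. We prove that it is undecidable whether this load remains 1/4 when the relays must learn nothing about the gradients. Without privacy, it is undecidable whether a general assignment on three clusters admits worker load 1/4. With four clusters, three of which are kept at worker load 1/4, the optimal worker load of the fourth can be any left-computable number in $[0,1/4]$, including uncomputable ones. All results hold both for linear schemes and for arbitrary nonlinear schemes. The converse uses the polynomial Freiman–Ruzsa theorem to extract linear structure from a nonlinear scheme.

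## I. Introduction

Large models are trained by dividing the data among workers, whose partial gradients are added at a server. Slow nodes and long gradient vectors both limit the speed of this process. Gradient coding [1] replicates the data so that the sum can be recovered despite stragglers. Ye and Abbe [2] showed that further replication also shortens the messages. Jahani-Nezhad and Maddah-Ali [3] determined the optimal load of linear schemes for every fixed data assignment. It depends on the assignment only through the smallest replication factor.

Intermediate nodes reduce the traffic at the server [4], [5], but they also see the workers' messages [6]. Gholami, Jahani-Nezhad, Wan, and Caire [7] studied both effects for arbitrary assignments. They gave a two-layer polynomial scheme whose loads again depend only on minimum replication factors. For a range of parameters, they attained the same loads while keeping the gradients private from the relays. They left open a converse for nonlinear encoding. They also left open the remaining parameters of the privacy problem, which include the case where every dataset is present in every cluster. For reliable relays, Zhang, Sun, Wan, and Zhang [8] added security against the server and against colluding workers. Their loads are optimal in one regime and within a factor of 2 in the other, which contains this case.

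In this paper, we show that a single straggling relay rules out an algorithmic description of the exact trade-off. The contributions are as follows.

- For three clusters with every dataset on two workers of each, it is undecidable whether privacy increases the optimal common worker load (Theorem 1).
- Without privacy, membership in the load region is undecidable for three clusters. For four clusters, the optimal load of one cluster, with the other loads fixed, can be any left-computable number in $[0,1/4]$ (Theorem 2).
- Both results follow from an exact characterization for a family of assignments that encodes every finite system of matrix equations (Theorem 3). The scheme is linear, and the matching converse covers all nonlinear schemes.

The closest earlier results concern more general models. Kühne and Yashfe proved undecidability for exact and approximate representations of matroids by subspaces [9], [10]. Li proved it for the solvability of network coding problems [11], and Yashfe for limits of entropy vectors [12]. See [13] for index coding and [14] for uncomputable capacities of noisy networks. Sum networks with many receivers are known to inherit the difficulties of network coding [15]. Here the network is a noiseless tree of depth two, and its only receiver wants one sum.

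Several ingredients are borrowed. The encoding of equations by subspaces is von Staudt's classical construction, used in approximate form in [10]. The idea of running a Turing machine on a random tape to prescribe a rank is due to Grabowski [16]. Our three-stack relations are modeled on finite presentations of Houghton's groups and of wreath products [17], [18]. The converse relies on the theorem of Gowers, Green, Manners, and Tao [19]. Sun [20] has used sumset inequalities for nonlinear converses in another linear computation problem.

**Notation:** We write $[n]=\{1,\dots,n\}$. The field $\mathbb F_q$ is fixed and has characteristic $p$. For subspaces $U_v$ and an index set $\mathcal A$, we write $U_{\mathcal A}=\sum_{v\in\mathcal A}U_v$. The coset $\mathbf x+U$ is written $\mathbf x\bmod U$.

## II. Problem Setting

### A. Hierarchical Gradient Coding

We use the model of [7] with one straggling relay, no straggling workers, and no adversaries. There are $K$ datasets $\mathcal D_k$, with partial gradients $\mathbf g_k\in\mathbb F_q^d$. There are $N_1$ clusters, each consisting of a relay and its workers. A fixed *assignment* specifies which workers hold each dataset.

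A *scheme* operates as follows. Each worker in Cluster $n$ sends its relay a function of the partial gradients it holds, taking at most $q^{C_2^{(n)}}$ values. Each relay sends the server a function of the messages it receives, taking at most $q^{C_1}$ values. For all inputs, the server must recover $\mathbf g=\sum_k\mathbf g_k$ from any $N_1-1$ relays. The scheme is *linear* if all encoding functions are $\mathbb F_q$-linear.

**Definition 1 (Achievable load tuple).** A tuple $(R_1;R_2^{(1)},\dots,R_2^{(N_1)})$ is *achievable* for an assignment if, for every $\varepsilon>0$, there is a scheme of some length $d$ with
$$C_1\le (R_1+\varepsilon)d,\qquad C_2^{(n)}\le (R_2^{(n)}+\varepsilon)d\quad\text{for all }n\in[N_1].$$

Let $r_1\ge2$ be the smallest number of clusters that hold a dataset. Among the datasets present in Cluster $n$, let $r_{2,n}$ be the smallest number of holders in that cluster. The scheme of [7] achieves
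$$R_1=\frac1{r_1-1},\qquad R_2^{(n)}=\frac1{(r_1-1)\,r_{2,n}}.\tag{1}$$

We call an assignment *regular* if $N_1=3$ and every dataset is held by exactly two workers in each cluster. For such an assignment, (1) gives $(\frac12;\frac14,\frac14,\frac14)$. No smaller common worker load is possible. Indeed, if all other gradients are fixed, then $\mathbf g_k$ must be determined by the messages of its four holders in any two clusters.

### B. Privacy-Preserving Hierarchical Gradient Coding

The workers may now also use a shared, finitely valued random variable $\mathbf Z$. It is independent of the gradients and unknown to the relays and the server. Decoding must succeed for every value of $\mathbf Z$. In a linear scheme, $\mathbf Z$ is a uniform vector over $\mathbb F_q$.

**Definition 2 (Private achievability).** A scheme is *private* if, for each relay, the joint distribution of the messages it receives does not depend on $(\mathbf g_1,\dots,\mathbf g_K)$. A tuple is *privately achievable* if Definition 1 is met by private schemes.

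With three clusters, privacy requires $R_1\ge1$, because two relays determine $\mathbf g$ while one reveals nothing about it. The question is whether the workers must also send more.

## III. Communication Loads and Matrix Equations

We state the results in Subsection III-A and give an example in Subsection III-B. The assignments, the scheme, and the converse follow in Subsections III-C to III-E.

### A. Main Results

In Theorems 1–3, the prime power $q$ and the relay load $R_1\ge1$ are arbitrary but fixed. Each theorem holds as stated, and also with all schemes required to be linear.

**Theorem 1.** *No algorithm decides, given a regular assignment, whether $(R_1;\frac14,\frac14,\frac14)$ is privately achievable.*

A real number is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. Examples are $1/\sqrt2$, $\pi/4$, and Chaitin's uncomputable halting probability.

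**Theorem 2.** *Suppose that privacy is not required.*

*(a) No algorithm decides, given an assignment with three clusters, whether $(R_1;\frac14,\frac14,\frac14)$ is achievable.*

*(b) For every left-computable $\lambda\in[0,1]$, there is an assignment with four clusters for which $(R_1;\frac14,\frac14,\frac14,R)$ is achievable if and only if $R\ge\lambda/4$.*

Let $\mathcal E$ be a finite system of polynomial equations with integer coefficients in noncommuting variables, one of which is *distinguished*. An *asymptotic solution* is a sequence of substitutions of $u\times u$ matrices over $\mathbb F_p$, with $u\to\infty$, under which the two sides of each equation differ by a matrix of rank $o(u)$. If one exists, define
$$\rho_p(\mathcal E)=\sup\ \limsup\ \frac{\operatorname{rank}(\text{distinguished matrix})}{u},$$
where the supremum is over all asymptotic solutions.

**Theorem 3.** *From $\mathcal E$ one can compute a regular assignment $\Gamma$, an assignment $\Gamma'$ with three clusters, and an assignment $\Gamma''$ with four clusters, all independent of $q$, such that the following are equivalent:*

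1. *$\mathcal E$ has an asymptotic solution over $\mathbb F_p$.*
2. *$(R_1;\frac14,\frac14,\frac14)$ is privately achievable for $\Gamma$.*
3. *$(R_1;\frac14,\frac14,\frac14)$ is achievable for $\Gamma'$.*

*When these hold, $(R_1;\frac14,\frac14,\frac14,R)$ is achievable for $\Gamma''$ if and only if $R\ge(1-\rho_p(\mathcal E))/4$.*

*Proof.* Achievability by linear schemes is proved in Subsection III-D. The converse for arbitrary schemes is proved in Subsection III-E. ∎

Theorems 1 and 2 are deduced in Section IV.

**Remark 1.** Regular assignments have $r_1=N_1$. If instead $r_1\le N_1-1$, the loads (1) are always privately achievable. For each $n$, add a dummy dataset with zero gradient, held by all workers outside Cluster $n$. This does not change $r_1$ or $r_{2,n}$. Mask all gradients, real and dummy, by vectors that are uniform subject to having sum zero, and run the scheme of [7]. Each cluster misses a dataset, so its masked inputs are jointly uniform.

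**Remark 2.** The assignment $\Gamma'$ has $r_1=r_{2,n}=2$, so (1) gives $(1;\frac12,\frac12,\frac12)$. Yet linear schemes achieve $(1;\frac14,\frac14,\frac14)$ whenever $\mathcal E$ has an asymptotic solution. Thus the loads (1), stated as minima in [7, Theorem 1], are not minimal for every assignment. We use only the achievability part of that theorem.

**Remark 3.** Take $\mathcal E$ to be the equation $p'\cdot1=0$ for a prime $p'$. This gives a regular assignment for which privacy leaves the worker load unchanged exactly in characteristic $p'$, even if nonlinear schemes are allowed.

**Remark 4.** The theorems concern exact optimality and do not exclude good approximations. For a regular assignment whose smallest cluster has $N$ workers, relay load $\frac32$ and worker load $\frac14+\frac1N$ are privately achievable. The workers apply the scheme of [7] to independently masked gradients. The workers of each cluster also jointly send one share of a two-out-of-three secret sharing of the total mask.

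### B. Motivating Example

Let each of three clusters have four workers. In every cluster, Workers 1 and 2 hold $\mathcal D_1$, and Workers 3 and 4 hold $\mathcal D_2$. Split each gradient into halves, $\mathbf g_k=(\mathbf g_k[1],\mathbf g_k[2])$, and do the same for a shared uniform vector $\mathbf z$. Relay $n$ receives and forwards $\mathbf y_n$, where
$$\begin{aligned}
\mathbf y_1&=\big(\mathbf g_1[1]-\mathbf z[2],\ \ \mathbf g_2[2]-\mathbf g_2[1]-\mathbf z[1]-\mathbf z[2]\big),\\
\mathbf y_2&=\big(\mathbf g_1[2]+\mathbf z[1],\ \ \mathbf g_2[1]+\mathbf z[2]\big),\\
\mathbf y_3&=\big(\mathbf g_1[1]+\mathbf g_1[2]+\mathbf z[1]-\mathbf z[2],\ \ \mathbf g_2[2]-\mathbf z[1]\big).
\end{aligned}$$
Workers 1 and 2 share the transmission of the first half, and Workers 3 and 4 that of the second. Each therefore sends $d/4$ symbols.

Every $\mathbf y_n$ is uniform, so the scheme is private. Any two relays suffice, because
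$$\mathbf y_3=\mathbf y_1+\mathbf y_2,\qquad \mathbf g=\mathbf y_1+\begin{pmatrix}\mathbf 0&\mathbf I\\ \mathbf I&\mathbf I\end{pmatrix}\mathbf y_2 .$$

Here each worker controls a subspace of dimension $d/4$. The two holders of a dataset span the same subspace in every cluster. The mask fits because the workers of each cluster together span $\mathbb F_q^d$.

Now add a dataset held by Workers 3 and 4 in Cluster 1, and by Workers 1 and 2 in the other clusters. In a scheme of this form, the subspaces of Cluster 1 would have to satisfy $U_1+U_2=U_3+U_4$, so they could not span $\mathbb F_q^d$. Datasets thus impose equalities between spans, while privacy requires the total span to be full. We next use such conditions to encode $\mathcal E$.

### C. The Proposed Data Assignments

#### 1) From Equations to Subspaces

For sequences of subspaces of $\mathbb F_p^{4u}$ with $u\to\infty$, write $U\lesssim V$ if $\dim(U+V)-\dim V=o(u)$. Write $U\approx V$ if $U\lesssim V$ and $V\lesssim U$. These relations are transitive and are preserved by sums and intersections. For matrices, $\mathbf A\approx\mathbf B$ means $\operatorname{rank}(\mathbf A-\mathbf B)=o(u)$. This relation is preserved by sums and products.

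Introduce constants $x_0=0$ and $x_1=1$, and let $x_2$ be the distinguished variable. After naming subexpressions by new variables, we may assume that every equation has the form
$$x_l=x_k-x_jx_i .$$
This form expresses negation, addition, multiplication, and equality. For every $i$, we also include the identities $x_0=x_i-x_1x_i$ and $x_0=x_i-x_ix_1$.

We define a set $\mathcal P$ of *points* and a list $\mathcal L$ of *constraints*. The points are:

- four points $e_1,e_2,e_3,e_4$;
- three points $\alpha_i,\beta_i,\gamma_i$ for every $x_i$, where $\alpha_0=\gamma_0=e_1$ and $\beta_0=e_2$;
- one point $\eta$ for every equation.

A constraint relates two pairs of points. For every $i$, the list contains
$$\{\alpha_i,e_2\}\sim\{e_1,e_2\},\qquad\{\beta_i,e_3\}\sim\{e_2,e_3\},\qquad\{\gamma_i,e_3\}\sim\{e_1,e_3\}.\tag{2}$$
It also contains
$$\{\alpha_1,e_1\}\sim\{e_1,e_2\},\qquad\{\beta_1,e_2\}\sim\{e_2,e_3\},\qquad\{e_3,e_4\}\sim\{e_3,e_4\}.\tag{3}$$
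For every equation $x_l=x_k-x_jx_i$, with its point $\eta$, it contains
$$\{\eta,e_3\}\sim\{\alpha_i,e_3\},\qquad\{\eta,e_2\}\sim\{\gamma_k,e_2\},\qquad\{\eta,\beta_j\}\sim\{\gamma_l,\beta_j\}.\tag{4}$$

A *realization* is a sequence of families $(U_v)_{v\in\mathcal P}$ of subspaces of $\mathbb F_p^{4u}$, each of dimension $u+o(u)$, such that every constraint $\{a,b\}\sim\{a',b'\}$ satisfies
$$U_a+U_b\approx U_{a'}+U_{b'},\qquad \dim(U_a+U_b)=2u+o(u).$$
It is *spanning* if $U_{\mathcal P}\approx\mathbb F_p^{4u}$.

Let $E_1,\dots,E_4$ be the coordinate blocks of $(\mathbb F_p^u)^4$, and put
$$[\mathbf A,\mathbf C]=\{(\mathbf v,\mathbf A\mathbf v,\mathbf C\mathbf v,\mathbf 0):\mathbf v\in\mathbb F_p^u\},\qquad
\langle\mathbf B\rangle=\{(\mathbf 0,\mathbf v,\mathbf B\mathbf v,\mathbf 0):\mathbf v\in\mathbb F_p^u\}.$$
Finally, let $\mathcal B=\{e_1,\alpha_2,e_3,e_4\}$.

**Lemma 1.** *Every asymptotic solution $(\mathbf A_i)$, with $\mathbf A_0=\mathbf 0$ and $\mathbf A_1=\mathbf I$, gives the spanning realization*
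$$U_{e_m}=E_m,\quad U_{\alpha_i}=[\mathbf A_i,\mathbf 0],\quad U_{\beta_i}=\langle\mathbf A_i\rangle,\quad U_{\gamma_i}=[\mathbf 0,\mathbf A_i],\quad U_\eta=[\mathbf A_i,\mathbf A_k],\tag{5}$$
*in which every pair in a constraint spans exactly $2u$ dimensions. Conversely, every spanning realization gives an asymptotic solution $(\mathbf A_i)$. In both directions,*
$$\dim U_{\mathcal B}=3u+\operatorname{rank}\mathbf A_2+o(u).\tag{6}$$

*Proof.* We have
$$[\mathbf A,\mathbf C]+\langle\mathbf B\rangle=\{(\mathbf v,\mathbf v',(\mathbf C-\mathbf B\mathbf A)\mathbf v+\mathbf B\mathbf v',\mathbf 0):\mathbf v,\mathbf v'\in\mathbb F_p^u\}.$$
Consequently,
$$[\mathbf A,\mathbf C]+\langle\mathbf B\rangle\approx[\mathbf 0,\mathbf C']+\langle\mathbf B\rangle\iff\mathbf C'\approx\mathbf C-\mathbf B\mathbf A.\tag{7}$$
For the subspaces (5), the last constraint in (4) follows from (7), and all other constraints hold exactly.

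Conversely, take a spanning realization. By (2) and the first constraint in (4), every point satisfies $U_v\lesssim U_{e_1}+\dots+U_{e_4}$. These four subspaces have dimension $u+o(u)$ each, and their sum has dimension $4u-o(u)$. We can therefore choose coordinates in which $U_{e_m}\approx E_m$.

By (2), $U_{\alpha_i}\lesssim E_1+E_2$, and the projection of $U_{\alpha_i}$ to $E_1$ has dimension $u-o(u)$. Hence $U_{\alpha_i}\approx[\mathbf A_i,\mathbf 0]$ for some matrix $\mathbf A_i$. In the same way, $U_{\beta_i}\approx\langle\mathbf B_i\rangle$ and $U_{\gamma_i}\approx[\mathbf 0,\mathbf C_i]$. For $i=0$, we take all three matrices to be zero. By (3), $\mathbf A_1$ and $\mathbf B_1$ have rank $u-o(u)$. After changing bases in $E_2$ and then in $E_3$, we may assume $\mathbf A_1\approx\mathbf B_1\approx\mathbf I$.

The first two constraints in (4) give
$$U_\eta\lesssim([\mathbf A_i,\mathbf 0]+E_3)\cap([\mathbf 0,\mathbf C_k]+E_2)=[\mathbf A_i,\mathbf C_k].$$
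Comparing dimensions gives $U_\eta\approx[\mathbf A_i,\mathbf C_k]$. The third constraint and (7) then give $\mathbf C_l\approx\mathbf C_k-\mathbf B_j\mathbf A_i$.

For the two added identities, this reads $\mathbf C_i\approx\mathbf A_i$ and $\mathbf C_i\approx\mathbf B_i$. Thus $(\mathbf A_i)$ is an asymptotic solution. Finally, (6) follows from $\dim(E_1+[\mathbf A_2,\mathbf 0])=u+\operatorname{rank}\mathbf A_2$. ∎

#### 2) From Subspaces to Datasets

We first add constraints that will serve as tests in the converse. For each $v\in\mathcal P$, fix a pair $\{v,v^\circ\}$ that occurs in $\mathcal L$. Introduce two new symbols $v',v''$, called *leaves*, and the constraints
$$\{v,v'\}\sim\{v,v^\circ\},\qquad\{v,v''\}\sim\{v,v^\circ\}.$$
Let $\mathcal L^+$ be the enlarged list. Any realization extends to it by $U_{v'}=U_{v''}=U_{v^\circ}$.

- **Assignment $\Gamma$.** Cluster 1 has one worker for every point and every leaf. Clusters 2 and 3 each have two workers for every $\ell\in\mathcal L^+$. Each of the two sides $\{a,b\}$ of $\ell$ gives one dataset. It is held by Workers $a$ and $b$ of Cluster 1 and by the four workers of $\ell$. This assignment is regular.
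- **Assignment $\Gamma'$.** Add to $\Gamma$ four new workers in Cluster 3. Add a dataset $\mathcal D_0$, held by these four workers and by $e_1,\dots,e_4$.
- **Assignment $\Gamma''$.** Add to $\Gamma'$ a fourth cluster with one worker. Add a dataset $\mathcal D_*$, held by this worker, by the four new workers of Cluster 3, and by the workers in $\mathcal B$.

The two datasets of a constraint are *partners*, and $\bar k$ denotes the partner of $k$. The datasets with pairs $\{v,v'\}$ and $\{v,v''\}$ are the *probes at $v$*. All other datasets of $\Gamma$ are *ordinary*. The partner of a probe is ordinary. A leaf holds only its probe, and Worker $v$ holds no probe at another point.

### D. The Proposed Scheme

#### 1) Design of the Encoding

Take an asymptotic solution and its realization (5), extended to the leaves, and let $d=4u$. For $\ell\in\mathcal L^+$, let $V_\ell$ be the $2u$-dimensional span of its right side. Enlarge the subspaces $U_v$ by $o(u)$ dimensions so that $V_\ell\subseteq U_a+U_b$ for both sides $\{a,b\}$ of every $\ell$.

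These are the subspaces of the workers in Cluster 1. The other workers receive subspaces as follows.

- In each of Clusters 2 and 3, the two workers of $\ell$ receive $u$-dimensional subspaces with sum $V_\ell$.
- The four new workers of Cluster 3 receive $E_1,\dots,E_4$.
- The worker of Cluster 4 receives a complement of $U_{\mathcal B}$.

Extend scalars to a finite extension $\mathbb K$ of $\mathbb F_q$. Choose a $d\times d$ matrix $\mathbf\Lambda$ over $\mathbb K$ such that $\mathbf\Lambda$ and $\mathbf I-\mathbf\Lambda$ are invertible and
$$V_\ell+\mathbf\Lambda V_\ell=\mathbb K^d\quad\text{for all }\ell\in\mathcal L^+ .$$
Each condition asks that a nonzero polynomial in the entries of $\mathbf\Lambda$ not vanish. Such a matrix therefore exists when $\mathbb K$ is large. A linear scheme over $\mathbb K$ is also a linear scheme over $\mathbb F_q$, with the same normalized loads.

Decompose each partial gradient linearly as
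$$\mathbf g_k=\mathbf y_{1,k}+\mathbf\Lambda\mathbf y_{2,k}+\mathbf y_{4,k}.$$
For a dataset of $\ell$, take $\mathbf y_{1,k},\mathbf y_{2,k}\in V_\ell$ and $\mathbf y_{4,k}=\mathbf 0$. For $\mathcal D_0$, use only the first term. For $\mathcal D_*$, take $\mathbf y_{1,*}\in U_{\mathcal B}$, $\mathbf y_{2,*}=\mathbf 0$, and $\mathbf y_{4,*}$ in the chosen complement.

Set $\mathbf y_{3,k}=\mathbf y_{1,k}+\mathbf y_{2,k}+\mathbf y_{4,k}$. In every case, $\mathbf y_{n,k}$ lies in the sum of the subspaces of the holders of $\mathcal D_k$ in Cluster $n$. Split it linearly into one part in each of those subspaces.

#### 2) Step-by-Step Algorithm

1. **Workers.** Each worker adds its parts over all datasets it holds. It sends the coordinates of the result in a basis of its subspace.
2. **Relays.** Relay $n$ adds the corresponding vectors and sends $\mathbf y_n=\sum_k\mathbf y_{n,k}$.
3. **Server.** With $\mathbf y_4=\mathbf 0$ when there is no fourth cluster,
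$$\mathbf y_3=\mathbf y_1+\mathbf y_2+\mathbf y_4,\qquad\mathbf g=\mathbf y_1+\mathbf\Lambda\mathbf y_2+\mathbf y_4.\tag{8}$$
The server recovers the missing message from the first equation and $\mathbf g$ from the second.

Each relay sends $d$ symbols, and each worker in Clusters 1–3 sends $u+o(u)$. By (6), the worker in Cluster 4 sends $u-\operatorname{rank}\mathbf A_2+o(u)$ symbols. This proves the achievability claims for $\Gamma'$ and $\Gamma''$.

#### 3) Proof of Privacy

For $\Gamma$, draw a uniform $\mathbf z\in\mathbb K^d$ and put
$$(\mathbf z_1,\mathbf z_2,\mathbf z_3)=(-\mathbf\Lambda\mathbf z,\ \mathbf z,\ (\mathbf I-\mathbf\Lambda)\mathbf z).$$
Each worker adds a mask from its own subspace. The masks in Cluster $n$ are uniform subject to having sum $\mathbf z_n$. This is possible because the subspaces of each cluster span $\mathbb K^d$. For Clusters 2 and 3, note that $E_1+E_2$ and $E_3+E_4$ occur among the $V_\ell$. The masks can be generated linearly from $\mathbf z$ and further uniform symbols.

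Both equations in (8) remain valid. Each $\mathbf z_n$ is uniform, so the masks in Cluster $n$ are uniform on the product of the workers' subspaces. The messages received by Relay $n$ are therefore uniform, whatever the gradients are. ∎

### E. Proof of the Converse

We regard $\mathbb F_q$ as a vector space over $\mathbb F_p$. Normalized loads are unchanged, so we may assume $q=p$ and measure entropy to base $p$. By repeating schemes, we may also assume $d=4u\to\infty$.

For random vectors $\xi,\zeta$ in $\mathbb F_p^d$, the *Ruzsa distance* is
$$\Delta(\xi;\zeta)=H(\tilde\xi-\tilde\zeta)-\tfrac12H(\xi)-\tfrac12H(\zeta),$$
where $\tilde\xi,\tilde\zeta$ are independent copies. It is nonnegative and symmetric, and it satisfies the triangle inequality [19, Appendix A]. Let $\nu_U$ be uniform on a subspace $U$.

**Theorem (Gowers, Green, Manners, and Tao [19, Theorem 1.3]).** *There is a constant $c_p$, depending only on $p$, such that for all random vectors $\xi,\zeta$ in $\mathbb F_p^d$, some subspace $U$ satisfies $\Delta(\xi;\nu_U)\le c_p\,\Delta(\xi;\zeta)$.*

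We have $\Delta(\xi;\nu_U)=H(\xi\bmod U)-\frac12(H(\xi)-\dim U)$ and $H(\xi)-\dim U\le H(\xi\bmod U)$. It follows that
$$H(\xi\bmod U)\le2\Delta(\xi;\nu_U),\qquad|H(\xi)-\dim U|\le2\Delta(\xi;\nu_U).\tag{9}$$

In Lemmas 2–4, fix a sequence of schemes without shared randomness for $\Gamma$, $\Gamma'$, or $\Gamma''$. Assume that each worker in Clusters 1–3 has load at most $u+o(d)$. No bound on the relay load is needed. Let the partial gradients be independent and uniform, and name the messages as follows.

- $X_v$ is the message of Worker $v$ in Cluster 1.
- $Y_\ell$ and $Y'_\ell$ are the pairs of messages of the workers of $\ell$ in Clusters 2 and 3, respectively. They depend only on the two gradients of $\ell$.
- $T$ is the message in Cluster 4, or a constant if that cluster is absent.

Write $X$ and $Y$ for all messages in Clusters 1 and 2. Since Relay 3 may straggle,
$$\mathbf g\text{ is a function of }(X,Y,T).\tag{10}$$

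For a probe $k$ with leaf $v'$ and constraint $\ell$, define
$$M_k=(X_{v'},Y_\ell,\mathbf g_{\bar k}).$$
This is a function of $(\mathbf g_k,\mathbf g_{\bar k})$. Hence the pairs $(\mathbf g_k,M_k)$ of different probes are independent. Moreover,
$$H(\mathbf g_k\mid M_k)\ge d-H(X_{v'},Y_\ell)\ge u-o(d).\tag{11}$$

**Lemma 2.** *For each $v\in\mathcal P$, there is a subspace $U_v$ of dimension $u+o(d)$ such that both probes $k$ at $v$ satisfy $H(\mathbf g_k\bmod U_v\mid M_k)=o(d)$.*

*Proof.* Let $k,k'$ be the probes at $v$. Suppose that $M_k$, $M_{k'}$, and all gradients outside their two constraints are given. Then $X_v$ is the only unknown message in (10). The outside gradients are independent of $(\mathbf g_k,M_k,\mathbf g_{k'},M_{k'})$, so
$$H(\mathbf g_k+\mathbf g_{k'}\mid M_k,M_{k'})\le H(X_v)\le u+o(d).\tag{12}$$
The left side is at least $H(\mathbf g_k\mid M_k)$. With (11), this gives $H(\mathbf g_k\mid M_k)=u+o(d)$.

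Let $\xi_m$ have the law of $\mathbf g_k$ given $M_k=m$. Let $\zeta_{m'}$ have the law of $-\mathbf g_{k'}$ given $M_{k'}=m'$. By (11) and (12),
$$\mathbb E_{m,m'}\,\Delta(\xi_m;\zeta_{m'})=o(d).$$
Choose $m_0$ with $\mathbb E_{m'}\Delta(\xi_{m_0};\zeta_{m'})=o(d)$. The cited theorem gives a subspace $U_v$ with $\Delta(\xi_{m_0};\nu_{U_v})=o(d)$.

The triangle inequality now gives $\mathbb E_{m'}\Delta(\zeta_{m'};\nu_{U_v})=o(d)$. A second application gives $\mathbb E_m\Delta(\xi_m;\nu_{U_v})=o(d)$. Averaging (9) completes the proof. ∎

The next lemma shows that Worker $v$ can convey information only along $U_v$, whichever dataset is involved. Put $O_j=(Y_\ell,\mathbf g_{\bar j})$ for an ordinary dataset $j$ of $\ell$. Let $O_0$ be a constant, and put $O_*=T$.

**Lemma 3.** *Let $j$ be a dataset that is not a probe, and let $\mathcal A\subseteq\mathcal P$ be its set of holders in Cluster 1. Then*
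$$H(\mathbf g_j\bmod U_{\mathcal A}\mid O_j)=o(d).$$

*Proof.* For each $v\in\mathcal A$, choose a probe $k_v$ at $v$ that is not the partner of $j$. Let $\Theta$ consist of the variables $M_{k_v}$ and of all gradients other than $\mathbf g_j$ and the $\mathbf g_{k_v}$. Write $X_{\mathcal A}=(X_v)_{v\in\mathcal A}$.

The variables $(\Theta,O_j,X_{\mathcal A})$ determine $(X,Y,T)$. By (10), they determine $\mathbf g_j+\sum_v\mathbf g_{k_v}$. Lemma 2 therefore gives
$$H(\mathbf g_j\bmod U_{\mathcal A}\mid\Theta,O_j,X_{\mathcal A})=o(d).\tag{13}$$

When all other gradients are fixed, the map $\mathbf g_{k_v}\mapsto(X_v,M_{k_v})$ is injective, again by (10). This map does not depend on the other chosen probes, since none of the workers involved holds them. Thus $\mathbf g_{k_v}$ is a function of $(X_v,\Theta,\mathbf g_j)$. By independence and (11),
$$H(X_{\mathcal A}\mid\Theta,\mathbf g_j)\ge\sum_{v\in\mathcal A}H(\mathbf g_{k_v}\mid M_{k_v})\ge|\mathcal A|u-o(d).$$
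Since $O_j$ is a function of $(\Theta,\mathbf g_j)$,
$$I(\mathbf g_j;X_{\mathcal A}\mid\Theta,O_j)\le H(X_{\mathcal A})-H(X_{\mathcal A}\mid\Theta,\mathbf g_j)=o(d).$$
We may therefore remove $X_{\mathcal A}$ from the conditioning in (13).

Finally, apart from $\mathbf g_{\bar j}$, which is already part of $O_j$ when $j$ is ordinary, the variables in $\Theta$ are jointly independent of $(\mathbf g_j,O_j)$. We may remove $\Theta$ as well. ∎

For $\ell\in\mathcal L^+$, let $\mathbf s_\ell$ be the sum of its two gradients.

**Lemma 4.** *The subspaces $(U_v)_{v\in\mathcal P}$ form a realization. Moreover,*
$$H\Big(\sum_{\ell\in\mathcal L^+}\mathbf s_\ell\bmod U_{\mathcal P}\ \Big|\ Y\Big)=o(d).\tag{14}$$

*Proof.* Let Relay 1 straggle, and set all gradients outside $\ell$ to zero. This shows that $\mathbf s_\ell$ is a function of $(Y_\ell,Y'_\ell)$. Hence
$$H(Y_\ell\mid\mathbf s_\ell)\le H(Y_\ell,Y'_\ell)-H(\mathbf s_\ell)=o(d).$$

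Let $j$ be an ordinary dataset of $\ell$, with pair $\{a,b\}$. Since $\mathbf s_\ell$ is independent of $\mathbf g_{\bar j}$,
$$I(\mathbf s_\ell;\mathbf g_{\bar j}\mid Y_\ell)\le I(\mathbf s_\ell,Y_\ell;\mathbf g_{\bar j})\le H(Y_\ell\mid\mathbf s_\ell)=o(d).$$
Lemma 3 gives $H(\mathbf s_\ell\bmod(U_a+U_b)\mid Y_\ell,\mathbf g_{\bar j})=o(d)$. Together, these bounds yield
$$H(\mathbf s_\ell\bmod(U_a+U_b)\mid Y_\ell)=o(d).\tag{15}$$
Every constraint has an ordinary dataset, so summing over $\ell$ proves (14).

Now let $\ell\in\mathcal L$ be $\{a,b\}\sim\{a',b'\}$, and put $V=(U_a+U_b)\cap(U_{a'}+U_{b'})$. Both datasets of $\ell$ are ordinary, so (15) holds for both sides. The two cosets in (15) determine $\mathbf s_\ell\bmod V$. Therefore
$$d-\dim V=H(\mathbf s_\ell\bmod V)\le H(Y_\ell)+o(d)\le2u+o(d).$$
Both spans contain $V$ and have dimension at most $2u+o(d)$. The constraint is thus satisfied. ∎

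It remains to handle shared randomness. We show that, at these loads, the messages have no room to carry it to the server.

**Lemma 5.** *If $\Gamma$ has a sequence of private schemes with worker loads at most $u+o(d)$, then it has a sequence of schemes without shared randomness, with the same loads, for which $I(\mathbf g;Y)=o(d)$.*

*Proof.* Partition the messages in $(X,Y)$ into groups, listed in the following order. Attach a dataset to each group.

1. For each $\ell\in\mathcal L$, take $Y_\ell$ and attach either dataset of $\ell$.
2. For each $v$, take $(X_{v''},Y_\ell)$, where $\ell$ contains the probe $\{v,v''\}$. Attach that probe.
3. For each $v$, take $(X_v,X_{v'},Y_\ell)$, where $\ell$ contains the probe $\{v,v'\}$. Attach that probe.

All workers in a group hold the attached dataset, and no worker in an earlier group does. Given $\mathbf Z$ and all other gradients, the attached gradient is determined by its four holders in Clusters 1 and 2. A group of $t$ messages therefore has entropy at least
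$$d-(4-t)u-o(d)=tu-o(d)$$
given $\mathbf Z$ and the earlier groups.

Let $N$ be the total number of workers in Clusters 1 and 2. The chain rule gives $H(X,Y\mid\mathbf Z)\ge Nu-o(d)$. Since $H(X,Y)\le Nu+o(d)$, we obtain $I(\mathbf Z;X,Y)=o(d)$.

Privacy at Relay 2 gives $I(\mathbf g;Y)=0$. The server does not know $\mathbf Z$, so $\mathbf g$ is a function of $(X,Y)$. Hence
$$I(\mathbf g;Y\mid\mathbf Z)\le I(\mathbf g;Y)+I(\mathbf g;\mathbf Z\mid Y)\le I(X;\mathbf Z\mid Y)=o(d).$$
Fix a value of $\mathbf Z$ for which the conditional mutual information is at most this average. ∎

*Completion of the converse.* Suppose that statement 2 of Theorem 3 holds. Apply Lemmas 2–4 to the schemes of Lemma 5. For $\Gamma$, the sum in (14) is $\mathbf g$, so
$$d-\dim U_{\mathcal P}=H(\mathbf g\bmod U_{\mathcal P})\le I(\mathbf g;Y)+o(d)=o(d).$$
The realization is spanning, and Lemma 1 gives statement 1.

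For $\Gamma'$ and $\Gamma''$, Lemma 3 applied to $\mathcal D_0$ gives $\dim(U_{e_1}+\dots+U_{e_4})=d-o(d)$. The realization is again spanning. In particular, statement 3 implies statement 1.

For $\Gamma''$, Lemma 3 applied to $\mathcal D_*$, together with (6), gives
$$u-\operatorname{rank}\mathbf A_2\le H(T)+o(d)\le4uR+o(d).$$
Thus $R\ge(1-\rho_p(\mathcal E))/4$. ∎

## IV. Matrix Equations That Simulate a Turing Machine

### A. Main Results

Let $\mathcal T$ be a deterministic Turing machine with a two-way infinite tape, alphabet $\Sigma$, and start state $s_0$. We start it on a tape whose cells are independent and uniform in $\Sigma$. Let $\theta(\mathcal T)$ be the probability that it never halts.

**Theorem 4.** *From $\mathcal T$ one can compute a system $\mathcal E_{\mathcal T}$ such that $\rho_p(\mathcal E_{\mathcal T})=\theta(\mathcal T)$ for every prime $p$. Moreover, it has an asymptotic solution whose distinguished matrix is a projection of rank at least $\theta(\mathcal T)u$.*

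The system is constructed in Subsection IV-B, and the theorem is proved in Subsection IV-C.

*Proof of Theorems 1 and 2(a).* Given a Turing machine $\mathcal M$, construct $\mathcal T$ that simulates $\mathcal M$ on a blank tape. To do so, $\mathcal T$ keeps two end markers around its work area and overwrites each new cell as the area grows. The initial tape then has no effect. Thus $\theta(\mathcal T)=0$ if $\mathcal M$ halts, and $\theta(\mathcal T)=1$ otherwise.

Add to $\mathcal E_{\mathcal T}$ the equation stating that the distinguished variable equals 1. By Theorem 4, the resulting system has an asymptotic solution exactly when $\mathcal M$ does not halt. By Theorem 3, an algorithm for either problem would decide the halting problem. ∎

*Proof of Theorem 2(b).* Let $\lambda_n$ be a computable nondecreasing sequence of rationals with limit $\lambda$. Use a tape with two tracks. The first holds bits and is never changed. The second is a work area, managed as above.

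The bits in cells $0,1,2,\dots$ are the binary digits of a uniform number $\omega\in[0,1]$. Let $\omega_n$ be its truncation to $n$ digits. At stage $n$, the machine halts if $\omega_n+2^{-n}<\lambda_n$. It eventually halts exactly when $\omega<\lambda$, so $\theta(\mathcal T)=1-\lambda$. Theorems 3 and 4 give the threshold $\lambda/4$. ∎

### B. Design of the Equations

We represent the tape by two stacks. The *left* stack holds the cells to the left of the head. The *main* stack holds the other cells, with the scanned cell on top. A third, *spare* stack is never used by the machine. Its purpose is to make finitely many equations imply that operations on any two distinct cells commute.

The variables have the following intended meanings.

- For $i,j\in\Sigma$, the variable $t_{ij}$ replaces a symbol $j$ on top of the main stack by $i$. It gives zero if another symbol is there.
- The variable $f$ moves the top cell of the main stack to the left stack, and $h$ moves it to the spare stack. The reverse moves are further variables $f^{-1},h^{-1}$.
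- For each state $s$, the variable $P_s$ projects onto the configurations from which the machine, started in state $s$, does not halt.

The distinguished variable is $P_{s_0}$. We abbreviate
$$t'_{ij}=f\,t_{ij}f^{-1},\qquad t''_{ij}=h\,t_{ij}h^{-1},\qquad\tau=\sum_{i,j}t'_{ij}t''_{ji}.$$
Thus $t'_{ij}$ and $t''_{ij}$ act on the tops of the left and spare stacks, and $\tau$ exchanges these two tops.

The system $\mathcal E_{\mathcal T}$ consists of the following equations, for all $i,j,k,l\in\Sigma$.

- **(E1)** $ff^{-1}=f^{-1}f=hh^{-1}=h^{-1}h=1$, $\ t_{ij}t_{kl}=\delta_{jk}t_{il}$, and $\sum_it_{ii}=1$.
- **(E2)** $t'_{ij}$ commutes with $h$ and $t_{kl}$, and $t''_{ij}$ commutes with $f$ and $t_{kl}$.
- **(E3)** $f^{-1}t_{ij}f=h^{-1}t_{ij}h$ and $fh=\tau hf$.
- **(E4)** $P_{\rm halt}=0$. For each transition that, in state $s$, reads $j$, writes $i$, moves by $\epsilon\in\{\pm1\}$, and enters state $s'$,
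$$P_{s'}\,\mu\,P_s=\mu\,P_s,\qquad\text{where }\mu=f^{\epsilon}t_{ij}.$$

### C. Proof of Theorem 4

**Existence of a solution.** Take as a basis all triples of stacks with total height $L$. The dimension is $u=\binom{L+2}2|\Sigma|^L$. Let $t_{ij}$, $f^{\pm1}$, and $h^{\pm1}$ act as described above, giving zero when a required stack is empty.

Equations (E1)–(E3) hold on every basis vector whose three heights exceed a fixed constant. The other basis vectors form a fraction $O(1/L)$ of the basis. These equations therefore hold up to rank $o(u)$ as $L\to\infty$.

On finite stacks, abandon a run when it needs a cell from an empty stack. Let $P_s$ be the coordinate projection onto the basis vectors from which the run started in state $s$ never reaches the halting state. Then (E4) holds exactly.

For each triple of heights, the contents of a uniformly chosen basis vector are uniform. If the finite run halts, so does the run on every infinite tape extending the left and main stacks. Hence $\operatorname{rank}P_{s_0}\ge\theta(\mathcal T)u$.

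**Distinct cells commute.** Now take any asymptotic solution. Matrix sequences of rank $o(u)$ form a two-sided ideal. We compute in the quotient ring, where (E1)–(E4) hold exactly.

For $n\in\mathbb Z$, put $t^{(n)}_{ij}=f^{-n}t_{ij}f^n$. We claim that
$$t^{(n)}_{ij}=h^{-n}t_{ij}h^n\qquad\text{for all }n\ge0.\tag{16}$$
This is trivial for $n=0$ and is part of (E3) for $n=1$.

By its definition and (E2), $t^{(n)}_{ij}$ commutes with every $t''_{kl}$. If (16) holds for $n$, it also commutes with every $t'_{kl}$, and hence with $\tau$. Assuming (16) for $n$ and $n+1$, we obtain
$$t^{(n)}_{ij}\,fh=f\,t^{(n+1)}_{ij}h=fh\cdot h^{-(n+2)}t_{ij}h^{n+2}$$
and
$$t^{(n)}_{ij}\,\tau hf=\tau h\,t^{(n+1)}_{ij}f=\tau hf\cdot t^{(n+2)}_{ij}.$$
Since $fh=\tau hf$ is invertible, (16) follows for $n+2$.

In particular, $t^{(-1)}_{kl}=t'_{kl}$ commutes with $t^{(n)}_{ij}$ for all $n\ge0$. Conjugating by powers of $f$ shows that $t^{(m)}_{kl}$ and $t^{(n)}_{ij}$ commute whenever $m\ne n$.

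**All tape contents have equal rank.** Fix $N$. For words $w,w'\in\Sigma^{\{-N,\dots,N\}}$, define
$$t_{ww'}=\prod_{n=-N}^Nt^{(n)}_{w_nw'_n}.$$
By (E1) and the commutation just proved, these elements multiply as matrix units, and $\sum_wt_{ww}=1$.

The identity $t_{ww}=t_{ww'}t_{w'w'}t_{w'w}$ shows that all $t_{ww}$ have the same rank up to $o(u)$. The block matrix $(t_{ww}t_{w'w'})_{w,w'}$ is a block column times a block row, so it has rank at most $u$. Up to rank $o(u)$, it is block diagonal with blocks $t_{ww}$. Therefore
$$\operatorname{rank}t_{ww}\le|\Sigma|^{-(2N+1)}u+o(u).\tag{17}$$

**Halting runs bound the rank.** Suppose that the machine halts after $m\le N$ steps when cells $-N,\dots,N$ initially contain $w$. Let $\mu_1,\dots,\mu_m$ be the operators in (E4) for these steps. Induction using (E4) gives
$$\mu_m\cdots\mu_1P_{s_0}=P_{\rm halt}\,\mu_m\cdots\mu_1P_{s_0}=0.\tag{18}$$

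Let $n_r$ be the head position and $w^r$ the contents of these cells after $r$ steps, so that $n_0=0$ and $w^0=w$. Suppose that step $r$ reads $j_r$ and writes $i_r$. Moving all powers of $f$ to the left gives
$$\mu_m\cdots\mu_1=f^{n_m}\,t^{(n_{m-1})}_{i_mj_m}\cdots t^{(n_0)}_{i_1j_1}.$$
For each $r$, we also have $t_{ww^r}\,t^{(n_{r-1})}_{i_rj_r}=t_{ww^{r-1}}$. Multiplying (18) on the left by $t_{ww^m}f^{-n_m}$ therefore yields $t_{ww}P_{s_0}=0$.

Thus only words on which the machine does not halt within $N$ steps contribute to $P_{s_0}=\sum_wt_{ww}P_{s_0}$. By (17),
$$\limsup\frac{\operatorname{rank}P_{s_0}}u\le\Pr[\mathcal T\text{ does not halt within }N\text{ steps}].$$
Letting $N\to\infty$ gives $\rho_p(\mathcal E_{\mathcal T})\le\theta(\mathcal T)$. The solution constructed above gives the reverse inequality. ∎

## V. Conclusion

With three relays and one straggler, a data assignment can encode any finite system of matrix equations. At the loads considered here, every scheme, linear or not, yields an asymptotic solution of that system. It is therefore undecidable whether a given load tuple is achievable. It is also undecidable whether privacy at the relays increases the optimal common worker load, even for regular assignments. With a fourth relay and the other loads fixed, an optimal worker load can be an uncomputable number. It remains open whether the optimal common worker load can be approximated to any prescribed accuracy.

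## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[2] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

[3] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[4] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Tree gradient coding," in *Proc. IEEE ISIT*, 2019.

[5] W. Tang et al., "Design and optimization of hierarchical gradient coding for distributed learning at edge devices," arXiv:2406.10831.

[6] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035.

[7] A. Gholami, T. Jahani-Nezhad, K. Wan, and G. Caire, "Hierarchical gradient coding: From optimal design to privacy at intermediate nodes," arXiv:2502.18251.

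[8] Z. Zhang, C. Sun, K. Wan, and X. Zhang, "Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2609.33092.

[9] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," *Israel J. Math.*, vol. 252, 2022.

[10] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[12] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," preprint, 2025.

[13] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[14] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[15] B. K. Rai and B. K. Dey, "On network coding for sum-networks," arXiv:0906.0695.

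[16] Ł. Grabowski, "On Turing dynamical systems and the Atiyah problem," *Invent. Math.*, vol. 198, 2014.

[17] K. S. Brown, "Finiteness properties of groups," *J. Pure Appl. Algebra*, vol. 44, 1987.

[18] Y. de Cornulier, "Finitely presented wreath products and double coset decompositions," *Geom. Dedicata*, vol. 122, 2006.

[19] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[20] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023.
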